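# A Sharp Bound on the Number of Large Parent Sets in MDL Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper strengthens the parent limit of [Tian, 2000] for Bayesian networks learned with the minimum description length (MDL) score. That limit concerns the largest parent set. We bound the number of parent sets of every size. For $N$ binary cases and $k\ge2$, let $M$ be the largest possible number of variables with at least $k$ parents in an optimal network, and let $\Delta=N-\frac{\log N}{2}(2^k-1)$. The known limit says that $M=0$ when $\Delta<0$. We prove that otherwise $\log(1+M)=\Delta/k+O(N\log k/k^2)$, with no restriction on the number of variables or on the data. The result extends to larger alphabets, and it determines asymptotically the largest number of edges in an optimal network. The upper bound comes from a polynomial-time algorithm.

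## 1 Introduction

Exact methods for learning a Bayesian network begin by ruling out parent sets that cannot be optimal. For the MDL score, the basic result is due to [Tian, 2000]: with $N$ cases, no variable has more than about $\log\frac{2N}{\log N}$ parents. A variable that is the parity of others shows that this limit cannot be lowered appreciably. But the limit is a statement about one variable at a time. It leaves open how many variables can come near it, and how dense an optimal network can be.

In this paper we answer both questions. For binary data, the largest number $M$ of variables with at least $k\ge2$ parents satisfies

$$\log(1+M)=\frac{N-\frac{\log N}{2}(2^k-1)}{k}+O\!\left(\frac{N\log k}{k^2}\right)$$

whenever the numerator is nonnegative. Tian's limit is the point where the numerator changes sign.

Two consequences follow. First, the $j$-th largest parent set has at most $t+O(\log(t+2))$ members, where $t=N/\log j$. Second, with $n\ge\log^6N$ variables, the largest possible average number of parents is $\mu+O(\log(\mu+2))$, where $\mu=\min\{\log N,\,N/\log n\}$. The leading term falls below $\log N$ only for very wide databases, with $\log n$ of order $N/\log N$ or more. Our lower bound shows that no worst-case result can lower it sooner.

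Section 2 fixes the notation and Section 3 discusses earlier results. Section 4 groups the variables into classes. Section 5 gives an algorithm that finds a small parent set for nearly every member of a large class. Section 6 analyzes the algorithm and derives the upper bound. Section 7 constructs databases that attain the bound, and Section 8 lists open questions.

## 2 The Learning Problem

A database has $N\ge4$ complete cases over finitely many variables, each with at least two states. Logarithms are to base 2. For a set $S$ of variables, let $q(S)$ be the product of their numbers of states. A variable $X$ with $r$ states and parent set $S$ has the score

$$MDL(X|S)=H(X|S)+\frac{\log N}{2}(r-1)\,q(S),\qquad H(X|S)=\sum_{v,\pi}N_{v,\pi}\log\frac{N_\pi}{N_{v,\pi}}. \tag{1}$$

Here $N_\pi$ counts the cases with $S=\pi$, and $N_{v,\pi}$ counts those that also have $X=v$. We write $H(X)=H(X|\emptyset)$, so $0\le H(X)\le N\log r$. The score of a network is the sum of the scores of its variables.

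We call a network *optimal* if it has the least score either among all acyclic graphs or among those consistent with a given variable ordering. Our results hold in both senses. In both, there is an ordering in which every variable has a best parent set among its predecessors; in the first, any topological order will do.

Fix $r\ge2$. All constants, including those in $O(\cdot)$, depend on $r$ alone. For real $k\ge0$ and $0\le E\le N\log r$, put

$$\sigma(k)=\frac{\log N}{2}(r-1)r^k,\qquad \Delta(k,E)=E-\sigma(k)+\sigma(0). \tag{2}$$

An $r$-state variable is *$k$-heavy* in a network if its parent set $S$ has $q(S)\ge r^k$. Its score is then at least $\sigma(k)$. If all variables have $r$ states, being $k$-heavy means having at least $k$ parents. In general, an $r$-state variable with $d$ parents is $(d/\log r)$-heavy.

Let $M(k,E)$ be the supremum of the number of $k$-heavy $r$-state variables with $H(X)\le E$. The supremum is over all optimal networks of all databases with $N$ cases, with any number of variables and any numbers of states. When $E=N\log r$, the entropy condition is empty and we write $M(k)$ and $\Delta(k)$.

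## 3 Previous Work

[Bouckaert, 1994] showed that MDL selects at most $\log N$ parents, and [Suzuki, 1996] used the growth of the penalty to prune a search. [Tian, 2000] sharpened the limit by comparing a parent set with the empty set. The empty set scores at most $E+\sigma(0)$, so in our notation his argument gives

$$M(k,E)=0\quad\text{if }\Delta(k,E)<0. \tag{3}$$

In particular, $d$ parents require $2^d\le1+2N/\log N$.

Tian's Theorem 1 drops the term 1 and states $d\le\lfloor\log(2N/\log N)\rfloor$. We keep the term because it occasionally matters. List the eight values of three bits twice, delete one case, and let the last variable in the ordering be their parity. Its scores with zero, one, two and three parents are about $16.9$, $18.8$, $22.6$ and $15.6$. It takes three parents, although $\lfloor\log(30/\log15)\rfloor=2$.

[de Campos and Ji, 2011] gave further pruning rules. The strongest per-variable limit we know is Theorem 3 of [de Campos et al., 2018]. It says that some optimal network gives $X$ at most

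$$\max_{Y\ne X}\left\lceil1+\log\frac{\min\{H(X),H(Y)\}}{(r_X-1)(r_Y-1)\log N}\right\rceil^{+}$$

parents, where $r_X$ and $r_Y$ are numbers of states. All these results compare a parent set with its own subsets, and none restricts how many variables can have a permitted number of parents. We compare a parent set with a different set, assembled from other variables. The two kinds of bound can be used together.

The Hamming bound of coding theory gives a first estimate for an integer $k\ge2$. Suppose two different sets of $\lfloor k/2\rfloor$ $k$-heavy variables had the same sum modulo $r$ in every case. The last variable in their symmetric difference would be a function of at most $k-1$ earlier ones, and could obtain a score of at most $\sigma(k-1)$. Hence

$$\binom{M(k)}{\lfloor k/2\rfloor}\le r^N. \tag{4}$$

This gives an exponent of about $2N\log r/k$. It loses a factor of two and takes no account of the penalty.

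Exact functional relations among columns are also studied as Armstrong codes [Chee et al., 2015] and as graph functionality [Alecu et al., 2021]. We know of no result there that gives our exponent.

Our proof borrows several ideas:

- Counting words that own a pattern on a block of coordinates is standard for cover-free families and frameproof codes [Erdős et al., 1985, Blackburn, 2003].
- Recovering a word from words that match it on pairs of coordinates is in the spirit of [Baker and Pixley, 1975].
- The nested classes of Section 4 follow the pattern of [Erdős and Rado, 1952].
- The lower bound uses the method of types [Cover and Thomas, 2006] and parities over sets with small intersections, as in [Nisan and Wigderson, 1994].

Block counting alone does not suffice here. A parent that matches $X$ on a block is useful only if the other parents reveal which cases belong to that block. These other parents must be found in an arbitrary database, and there must be few of them.

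## 4 Columns, Cells and Classes

We regard an $r$-state variable as a column $x$, with value $x(t)$ in case $t$. The *counts* of $x$ on a set $C$ of cases are the numbers $n_v$ of cases in $C$ with $x(t)=v$. Put

$$H_C(x)=\sum_v n_v\log(|C|/n_v)\le|C|\log r.$$

A set $S$ of columns partitions the cases into *cells*, the maximal sets on which every member of $S$ is constant. The entropy $H(x|S)$ is the sum of $H_C(x)$ over the cells. By concavity, splitting a set of cases never increases this sum.

**Agreement rule.** Let $Z\subseteq S$, and let $C$ be a cell of $Z$. Suppose that for every two cases $t,t'\in C$, some $y\in S$ agrees with $x$ on both. If $t$ and $t'$ lie in the same cell of $S$, then $x(t)=y(t)=y(t')=x(t')$. So the cases of $C$ contribute nothing to $H(x|S)$.

Now let $\mathcal F$ be an ordered list of $r$-state columns and let $s$ be a positive integer. We define *classes* of levels $0,\dots,s$. A class of level $i$ comes with $i$ columns $z_1,\dots,z_i$, called its *selectors*.

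- The classes of level 0 group $\mathcal F$ by counts on the set of all cases.
- In a class of level $i<s$, remove the first member and call it $z_{i+1}$. Group the remaining members by their counts on all cells of $\{z_1,\dots,z_{i+1}\}$. The groups are classes of level $i+1$.

A table of counts at level $i$ has at most $r^{i+1}$ entries. Thus there are at most $(N+1)^{r+\dots+r^{i+1}}$ classes of level $i$, and the total number of classes is at most

$$(s+1)(N+1)^{2r^{s+1}}. \tag{5}$$

Every column either becomes a selector or belongs to a class of level $s$.

Fix a class $\mathcal G$ of level $s$. Its selectors precede all its members. Call the cells of $\{z_1,\dots,z_i\}$ the *cells of level $i$*. For such a cell $C$, the value $h(C)=H_C(x)$ is the same for every $x\in\mathcal G$. Let $h_i$ be the sum of $h(C)$ over level $i$, so that $h_0\ge h_1\ge\dots\ge h_s$.

For $i<s$, the selector $z_{i+1}$ has the same counts on a cell $C$ of level $i$ as the members of $\mathcal G$. The sizes of the cells $C'$ into which it splits $C$ are therefore the nonzero counts of any $x\in\mathcal G$ on $C$. In particular,

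$$h(C)=\sum_{C'}|C'|\log\frac{|C|}{|C'|}. \tag{6}$$

Thus a cell can resist being split only if the members of $\mathcal G$ have little entropy on it.

## 5 The Replacement Algorithm

The algorithm receives an ordered list $\mathcal F$ of $r$-state columns with $H(x)\le E$, and real numbers $k$, $R$ and $\ell$. For each $x$ it seeks a set $S$ of at most $k-\log k$ earlier columns with $H(x|S)\le R$. We assume

$$k\ge k_0,\qquad r^k\le N,\qquad 0\le R\le E\le N\log r,\qquad \ell\ge\frac{N\log r}{k^2}, \tag{7}$$

and

$$\frac{E-R}{\ell}+c\left(\log k+\delta^{3/4}\right)\le k,\qquad\text{where }\delta=\frac{N\log r-E}{\ell}. \tag{8}$$

The constant $c\ge48\log r$ is fixed in Section 6, and $k_0$ is then taken sufficiently large. By (7), $\ell\ge N/\log^2N$ and $N\ge2^{k_0}$, so we may assume $\log N\le\ell/4$.

We form the classes with $s=\lfloor k/2\rfloor$ and treat each class $\mathcal G$ of level $s$ in five steps.

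**1. We use a few selectors to make cells small.** Let $a=\lceil8\log k\rceil\le s$. If $h_a\le R$, every member of $\mathcal G$ receives $S=\{z_1,\dots,z_a\}$, and the class is finished. Assume from now on that $h_a>R$.

Let $U$ be the union of the cells of level $a$ that have more than $N/k^3$ cases. Call a cell $C$ of level less than $a$ *skewed* if one of its parts at the next level has more than $\frac34|C|$ cases. Since $(3/4)^a\le k^{-3}$, the skewed cells cover $U$.

On a skewed cell, each $x\in\mathcal G$ takes one value with frequency above $3/4$. Its empirical distribution there has total variation distance at least $1/4$ from the uniform distribution. Pinsker's inequality gives

$$\log r-\frac{h(C)}{|C|}\ge\frac{2}{\ln2}\cdot\frac1{16}>\frac16 .$$

The maximal skewed cells are disjoint, and each is a union of cells of level $a$. Hence

$$h_a\le N\log r-|U|/6. \tag{9}$$

The entropy saved in (9) will pay for the additional parents spent on $U$.

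**2. We use more selectors on $U$.** Define

$$\kappa=1+\frac{|U|\log r}{\ell},\qquad b=\lceil\kappa^{3/4}\rceil,\qquad f=a+b,\qquad \xi=\frac{E-h_a}{\ell}.$$

Since $R<h_a\le E$, (8) gives $0\le\xi\le k$. By (9), $\kappa\le1+6(\delta+\xi)\log r$, so

$$\kappa^{3/4}\le6\log r\,\left(1+\delta^{3/4}+\xi^{3/4}\right). \tag{10}$$

We have $b\le2\kappa^{3/4}$ and $\delta^{3/4}\le k/c$. Thus $b\le k/4+O(k^{3/4})$, and $f\le s$ when $k_0$ is large.

Call a cell of level between $a$ and $f$ *large* if it lies in $U$ and has more than $\ell/(\kappa\log r)$ cases. Each level has at most $\kappa^2$ large cells. Let $e_i$ be the sum of $h(C)$ over the large cells of level $i$. A large cell of level $i>a$ lies in a large cell of level $i-1$, so $e_a\ge\dots\ge e_f$.

Let $C_i(t)$ be the cell of level $i$ that contains case $t$, and let $U'$ be the union of the large cells of level $a$. For $t\in U'$, let $C^*(t)$ be the first of $C_a(t),\dots,C_f(t)$ that is not large, or $C_f(t)$ if all are large. Each $C^*(t)$ is one of at most $r$ parts of a large cell of level $a,\dots,f-1$. These sets therefore partition $U'$ into at most $rb\kappa^2$ parts. By (6), the following sum telescopes:

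$$b\,e_f\le\sum_{i=a}^{f-1}e_i=\sum_{t\in U'}\log\frac{|C_a(t)|}{|C^*(t)|}\le\sum_{t\in U'}\log\frac{|U'|}{|C^*(t)|}\le|U|\log(rb\kappa^2).$$

The last step bounds the entropy of a partition by the logarithm of its number of parts. Since $|U|\le\kappa\ell$, we obtain

$$e_f/\ell\le\kappa^{1/4}\log(rb\kappa^2). \tag{11}$$

**3. We assign weights.** From here on, all cells have level $f$. Call a cell *small* if it lies outside $U$, and *medium* if it lies in $U$ but is not large. Then

- a small cell has $h(C)\le N\log r/k^3\le\ell/k$;
- a medium cell has $h(C)\le\ell/\kappa$.

Order the cases so that each cell is an interval, with the small cells first, the medium cells next and the large cells last.

Let $n_{C,v}$ be the counts shared by the members of $\mathcal G$ on the cell $C$. Give the value $v$ in a case $t\in C$ the weight

$$w(t,v)=\log(|C|/n_{C,v}),$$

which is infinite if $n_{C,v}=0$. A *pattern* on a set $B$ of cases assigns a value to each case of $B$. Its weight is the sum of the weights of these values. For $x\in\mathcal G$, the weight of $x$ on one case is at most $\log N$, and its weight on a cell $C$ is $h(C)$.

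**4. We pack the small and medium cells into blocks.** Go through the small cells in order, adding each to the current *run*. Close the run and start another when the next cell would raise its weight above $\ell$. Do the same, separately, for the medium cells. At most two runs remain unclosed. Put

$$m=\left\lceil\frac{h_a-R}{\ell}\right\rceil+4,$$

which is at most $k$ by (8). Choose $m$ runs as blocks, or all the runs if there are fewer than $m$.

We claim that the runs not chosen have total weight at most $R$. Only the case where $m$ runs are chosen needs proof. Consider by how much the chosen runs fall short of weight $\ell$.

- A closed run of small cells falls short by at most $\ell/k$. At most $k$ are chosen, so their total shortfall is at most $\ell$.
- A closed run of medium cells falls short by at most $\ell/\kappa$. If medium cells exist, then $\kappa>1$ and their total weight is at most $(\kappa-1)\ell$. There are thus at most $\kappa$ such runs, with total shortfall at most $\ell$.
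- The unclosed runs fall short by at most $2\ell$ in all.

So the chosen runs weigh at least $(m-4)\ell\ge h_a-R$. All cells together weigh $h_f\le h_a$, which proves the claim.

**5. We cover pairs of cases in the large cells.** This step depends on $x\in\mathcal G$. Cut the cases of the large cells greedily into intervals on which $x$ has weight at most $\ell/2$. Every interval except the last has weight above $\ell/2-\log N\ge\ell/4$. The number of intervals is therefore

$$u\le4e_f/\ell+1. \tag{12}$$

Take the union of every two of these intervals, equal or distinct, as a further block.

The column $x$ now has at most $m+u^2$ blocks. Each is a union of at most two intervals, and $x$ has weight at most $\ell$ on each. For every block we look for an earlier member of $\mathcal G$ that agrees with $x$ on it. The whole procedure is shown in Figure 1.

```
Algorithm REPLACE
INPUT:  ordered columns F; numbers k, E, R, ℓ satisfying (7) and (8).
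OUTPUT: for each column, a parent set S or the mark "exceptional".

form the classes of levels 0,...,s; mark all selectors exceptional;
FOR each class G of level s and each x in G {
    IF h_a <= R THEN S = {z_1,...,z_a};
    ELSE {
        S = {z_1,...,z_f};
        FOR each block B of x (steps 4 and 5)
            IF an earlier y in G agrees with x on B
            THEN add one such y to S;
            ELSE mark x exceptional;
    }
}
```

Figure 1: The replacement algorithm.

Suppose $h_a>R$ and $x$ is not exceptional. Any two cases of a large cell lie in a common block, and so do any two cases of a cell in a chosen run. By the agreement rule, these cells contribute nothing to $H(x|S)$. By step 4, the other cells contribute at most $R$. Hence $H(x|S)\le R$.

Counting arithmetic operations and logarithms at unit cost, the algorithm runs in time polynomial in $N$ and $|\mathcal F|$.

## 6 Complexity Analysis

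We first bound the size of $S$. If $h_a\le R$, then $|S|=a\le k-\log k$. Otherwise $|S|\le f+u^2+m$. By (11) and (12),

$$u^2=O\!\left(\kappa^{1/2}\log^2(2\kappa)\right)=O(\kappa^{3/4}).$$

Also $m\le(E-R)/\ell-\xi+5$. Together with (10), this gives

$$|S|\le\frac{E-R}{\ell}-\xi+c_1\left(\log k+\delta^{3/4}+\xi^{3/4}\right),$$

where $c_1$ does not depend on $c$. For every $\xi\ge0$ we have $c_1\xi^{3/4}-\xi\le c_1^4$. Fix $c=\max\{48\log r,\,c_1+2\}$ and require $\log k_0\ge c_1^4$. Then (8) yields $|S|\le k-\log k$.

Next we count the exceptional columns in a class $\mathcal G$ of level $s$. The order of the cases and the weights depend only on $\mathcal G$. There are at most $N^4$ unions $B$ of at most two intervals. Since $\sum_v2^{-w(t,v)}=1$ for every $t$, the numbers $2^{-\text{weight}}$ sum to 1 over the patterns on $B$. So each $B$ carries at most $2^\ell$ patterns of weight at most $\ell$.

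An exceptional member of $\mathcal G$ is the first member to show one of these patterns on one of these sets. The class therefore has at most $N^42^\ell$ exceptional members. Each class of lower level supplies one selector. Multiplying by (5), and using $r^s\le\sqrt N$, we obtain the following.

**Lemma 1** *Assume (7) and (8). Algorithm REPLACE marks at most $2^{\ell+O(\sqrt N\log N)}$ columns as exceptional. For every other column $x$, it finds a set $S$ of at most $k-\log k$ earlier columns with $H(x|S)\le R$.*

We now apply the lemma to an optimal network. Let $k\ge2$ and $\Delta=\Delta(k,E)\ge0$. Let $\mathcal F$ list the $r$-state variables with $H(X)\le E$, in the ordering described in Section 2. Put

$$\eta=\frac{\log k}{k}\quad\text{if }E=N\log r,\qquad\qquad \eta=k^{-1/4}\quad\text{otherwise}.$$

We show that all but $2^{\Delta/k+O(N\eta/k)}$ members of $\mathcal F$ have a set of predecessors that scores below $\sigma(k)$. These members cannot be $k$-heavy.

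If $k$ is below any fixed constant, this is immediate. All but $r^N$ members repeat an earlier column and can obtain the score $\sigma(1)<\sigma(k)$, and $N\log r=O(N\eta/k)$.

So let $k$ be large. The condition $\Delta\ge0$ gives $\sigma(k)=O(N)$ and $r^k\le1+2N/\log N$. Hence $N$ is large and $r^k\le N$. With $c_2=4c\log^2r$, choose

$$R=\min\left\{E,\ \left(1-\frac2k\right)\sigma(k)\right\},\qquad \ell=\frac{E-R+c_2N\eta}{k}. \tag{13}$$

Then (7) holds.

To check (8), put $\rho=N/\ell$. For large $k$ we have $c_2\eta\le\log r$, so $\rho\ge k/(2\log r)$. It follows that

$$\log k\le\eta k\le2\eta\rho\log r.$$

If $E=N\log r$, then $\delta=0$. Otherwise

$$\delta^{3/4}\le(\rho\log r)^{3/4}\le\rho\cdot\rho^{-1/4}\log r\le2\eta\rho\log^2r.$$

In both cases $c(\log k+\delta^{3/4})\le c_2\eta\rho$. By (13), $(E-R)/\ell=k-c_2\eta\rho$, and (8) follows.

By Lemma 1, each variable that is not exceptional has a set $S$ of predecessors with

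$$MDL(X|S)\le R+\sigma(k-\log k)\le\left(1-\frac2k\right)\sigma(k)+\frac{\sigma(k)}k<\sigma(k).$$

Finally, $E-R\le\Delta+2\sigma(k)/k$, so $\ell\le\Delta/k+O(N\eta/k)$. Since $k\le\log N$, the term $\sqrt N\log N$ in Lemma 1 is also $O(N\eta/k)$. Together with (3), this proves the upper bound.

**Theorem 1** *Let $k\ge2$ be real and $0\le E\le N\log r$. If $\Delta(k,E)<0$, then $M(k,E)=0$. Otherwise*

$$\log(1+M(k,E))\le\frac{\Delta(k,E)}{k}+O\!\left(\frac{N}{k^{5/4}}\right).$$

*When $E=N\log r$, the error term may be replaced by $O(N\log k/k^2)$.*

Like Tian's limit, this is also a limit on the depth of search. His branch-and-bound procedure visits a nonempty parent set only if its penalty is below the best score found so far. For a given ordering, start the procedure from the parent set constructed above. Except for the exceptional variables, it then never visits a set with $q(S)\ge r^k$.

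Now suppose all variables have $r$ states. Let the $j$-th largest parent set, for $j\ge2$, have $k\ge2$ members, and put $t=N\log r/\log j$. We have $j\le M(k)$ and $\Delta(k)\le N\log r$, so Theorem 1 gives

$$k\le t\left(1+O\!\left(\frac{\log k}{k}\right)\right).$$

If $k>t$, then $k\le t+O(\log k)$. This forces $k=O(t+1)$, and therefore $k\le t+O(\log(t+2))$.

**Corollary 1** *In an optimal network on $r$-state variables, the $j$-th largest parent set, for $j\ge2$, has at most $t+O(\log(t+2))$ members, where $t=N\log r/\log j$.*

## 7 Worst-Case Databases

We now construct databases on which most variables must take $k$ parents. Let $k\ge2$ and $n\ge4k^2$ be integers. Define

$$\Lambda_0=2(r-1)\sqrt N\log(N+1),\qquad \Lambda=\Lambda_0+\sigma(0)+1,\qquad g=\Delta(k)-k\log n-\Lambda, \tag{14}$$

and assume $g>0$.

By Bertrand's postulate there is a prime $p$ with $\sqrt n\le p\le2\sqrt n$. Then $k\le p$ and $kp\le n\le p^2$. Take $kp$ *base* variables $Y_{i,v}$, for $0\le i<k$ and $v\in\mathbb Z_p$. Draw all their values in all cases independently and uniformly from $\mathbb Z_r$. For $n-kp$ distinct pairs $(\alpha,\beta)\in\mathbb Z_p^2$, add the *derived* variable

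$$W_{\alpha,\beta}=\sum_{i=0}^{k-1}Y_{i,\,\alpha i+\beta}\pmod r.$$

Two derived variables share at most one summand.

Any $k$ of the $n$ columns are independent and uniform. To see this, suppose $d\ge1$ of them are derived and $k-d$ are base variables. Each of the derived ones has at least $k-(d-1)-(k-d)=1$ summand that is neither a chosen base variable nor a summand of another chosen variable. Select one such summand for each, and condition on all other base variables. The $d$ derived columns remain independent and uniform.

Fix a variable $X$ and a set $S$ of $j<k$ other variables. Given the columns of $S$, the column of $X$ is uniform. By the inequality of arithmetic and geometric means, the number of possible tables $(N_{v,\pi})$ is at most

$$\prod_\pi(N_\pi+1)^{r-1}\le\left(\frac{N}{r^j}+1\right)^{(r-1)r^j}\le2^{\sigma(j)+\Lambda_0}. \tag{15}$$

For the last step, if $N/r^j+1\le\sqrt N$, the middle expression is at most $2^{\sigma(j)}$. Otherwise $r^j<2\sqrt N$, and it is at most $2^{\Lambda_0}$.

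A table determines $H(X|S)$. By the entropy bound on multinomial coefficients, at most $2^{H(X|S)}$ columns have that table. So for every $\tau$,

$$\Pr\left[MDL(X|S)\le\tau\right]\le2^{\sigma(j)+\Lambda_0}\,2^{\tau-\sigma(j)}\,r^{-N}.$$

Take $\tau=\sigma(k)+g=N\log r-k\log n-\Lambda_0-1$. The probability is then at most $\frac12n^{-k}$, and there are at most $n^k$ pairs $(X,S)$. We can therefore fix a database in which every variable scores above $\sigma(k)+g$ with every set of fewer than $k$ parents.

On this database, a network in which $n_0$ variables have fewer than $k$ parents scores at least $n\sigma(k)+n_0g$. Compare it with the network in which base variables have no parents and each derived variable has its summands as parents. That network scores at most $n\sigma(k)+kp\,\Delta(k)$. So every optimal network has $n_0g\le kp\,\Delta(k)$.

**Theorem 2** *Let $k\ge2$ and $n\ge4k^2$ be integers for which $g$ in (14) is positive. There is a database with $N$ cases and $n$ variables, each with $r$ states, such that in every optimal network all but at most $2k\sqrt n\,\Delta(k)/g$ variables have at least $k$ parents. This holds without an ordering, and for every ordering that puts the base variables first.*

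To compare this with Theorem 1, assume $\Delta(k)\ge0$ and put

$$\lambda=\frac{(1-1/k)\Delta(k)-\Lambda}{k},\qquad n=\lfloor2^\lambda\rfloor.$$

If $n\ge16k^4$, then $g\ge\Delta(k)/k>0$. At most $2k^2\sqrt n\le n/2$ variables have fewer than $k$ parents, so $M(k)\ge2^{\lambda-2}$. If $n<16k^4$, then $\lambda<\log(16k^4)$. In either case,

$$\log(1+M(k))\ge\lambda-O(\log k).$$

The condition $\Delta(k)\ge0$ forces $k\le\log N+1$, so both $\Lambda$ and $\log k$ are $O(N/k^2)$. Combining this with Theorem 1 gives our main result.

**Theorem 3** *Let $k\ge2$ be an integer, and let $\Delta(k)=N\log r-\frac{\log N}{2}(r-1)(r^k-1)$. If $\Delta(k)<0$, then $M(k)=0$. Otherwise*

$$\frac{\Delta(k)}{k}-O\!\left(\frac{N}{k^2}\right)\;\le\;\log(1+M(k))\;\le\;\frac{\Delta(k)}{k}+O\!\left(\frac{N\log k}{k^2}\right).$$

*The lower bound is attained by databases in which all variables have $r$ states.*

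In particular, $\log M(k)\sim\Delta(k)/k$ whenever $k\to\infty$ and $\Delta(k)/N$ stays above a positive constant. The latter condition holds for every integer $k$ below the largest one permitted by (3), because $\Delta(k+1)\ge0$ implies $\Delta(k)\ge\frac12N\log r$.

We finish by counting edges. Suppose there are $n\ge\log^6N$ variables, each with $r$ states, and put

$$\mu=\min\left\{\log_rN,\ \frac{N\log r}{\log n}\right\}.$$

For the upper bound, (3) allows at most $\log_rN+1$ parents per variable, which settles the case $\mu=\log_rN$. In the other case, $\log n>N/\log N$. Take $j=\lceil n/\log N\rceil$. The $j-1$ largest parent sets supply $O(n)$ edges. Since $\log j\ge\log n-\log\log N\ge\frac56\log n$, we have

$$\frac{N\log r}{\log j}\le\mu+O\!\left(\frac{\mu\log\log N}{\log n}\right)=\mu+O(1).$$

By Corollary 1, every remaining parent set has at most $\mu+O(\log(\mu+2))$ members.

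For the lower bound, we may assume that $\mu$ exceeds a large constant. Take $k=\lfloor\mu-2\log\mu\rfloor$, so that $r^k\le r^\mu/\mu^2$. If $\mu\le\frac12\log_rN$, then $\sigma(k)=O(\sqrt N\log N)$. Otherwise $\log N=O(\mu)$ and $r^k\le N/\mu^2$. In both cases $\sigma(k)+\Lambda=O(N/\mu)$. Moreover,

$$k\log n\le\left(1-\frac{2\log\mu}{\mu}\right)N\log r.$$

Hence $g\ge N\log r/\mu\ge\Delta(k)/\mu$. Since $n\ge\mu^6$, Theorem 2 applies and leaves at most $2\mu^2\sqrt n\le2n/\mu$ variables with fewer than $k$ parents. Every optimal network for that database has at least $(k-2)n$ edges.

**Corollary 2** *Over all databases with $N$ cases and $n\ge\log^6N$ variables, each with $r$ states, the largest number of edges in an optimal network is*

$$n\left(\mu+O(\log(\mu+2))\right),\qquad\mu=\min\left\{\log_rN,\ \frac{N\log r}{\log n}\right\}.$$

## 8 Conclusion

We extended the MDL parent limit from the largest parent set to all the parent sets of an optimal network. The number of variables with at least $k\ge2$ parents is bounded in terms of the sample size and the alphabet alone, and we found the leading term of its logarithm as $k$ grows. This also gives the largest possible number of edges, asymptotically.

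Several questions remain. The error terms in Theorem 3 differ by a factor of $\log k$, which comes mainly from the selectors. For a fixed small $k$, the theorem does not identify the exact exponent, and (4) may be the better upper bound. We have proved sharpness only without an entropy restriction, and a smaller error term in Theorem 1 would be needed for very sparse data. Finally, we have neither optimized the constants nor tested the algorithm on real databases.
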